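# Nonnegative Sparse PCA with First-Order Optimal Spectral Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm for the nonnegative $k$-sparse principal component of an $n\times n$ positive semidefinite matrix. Asteris, Papailiopoulos and Dimakis obtain the ratio $1/(1+\frac{2}{\delta}\lambda_{d+1}/\lambda_1)$, where $\delta=k/n$. We lower the coefficient $2/\delta$ to $1/\delta-\delta$ deterministically, whenever $\lambda_{d+1}\le\lambda_1/(1+\delta)$. For fixed $\delta$, randomized rounding lowers it further, to first order in $\lambda_{d+1}/\lambda_1$, to an explicit Gaussian constant. At $k=n/2$ the coefficient falls from $4$ to $3/2-3/\pi\approx0.545$.

This constant is optimal. Improving it is NP-hard for $0.28\le\delta\le0.72$, and for any $\delta$ it would refute a standard conjecture on the spiked Wishart model. For $k=n$ there is a sharp threshold: the condition $\lambda_{d+1}\le\lambda_1/2$ yields a fully polynomial approximation scheme, while any larger constant in place of $1/2$ rules out a polynomial-time scheme unless P = NP.

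## 1. Introduction

Let $\mathbf A\neq\mathbf 0$ be an $n\times n$ positive semidefinite (PSD) matrix, such as an empirical covariance matrix. Denote its eigenvalues by $\lambda_1\ge\dots\ge\lambda_n$ and its orthonormal eigenvectors by $\mathbf u_1,\dots,\mathbf u_n$, and put $\lambda_{n+1}=0$. The direction $\mathbf u_1$ explains the most variance, but it usually mixes all features, with both signs. A component that adds up a limited number of features is easier to interpret.

**Nonnegative Sparse PC.** The best such component $\mathbf x_\star$ attains
$$\mathsf{OPT}=\max_{\mathbf x\in\mathbb S^n_k}\mathbf x^T\mathbf A\mathbf x,\qquad \mathbb S_k^n=\{\mathbf x\ge\mathbf 0:\ \|\mathbf x\|_2=1,\ \|\mathbf x\|_0\le k\}.$$
The problem is NP-hard even for $k=n$. Asteris et al. (2014) solve it exactly on the best rank-$d$ approximation of $\mathbf A$. Their main theorem gives, in time $O(n^{d+1}+n^dk^d)$, the ratio
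$$\rho_d=\max\left\{\frac{k}{2n},\ \frac1{1+2\frac nk\lambda_{d+1}/\lambda_1}\right\}.\tag{1}$$
We ask how much of the loss charged to $\lambda_{d+1}$ is necessary.

**Our Contribution:** Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Put $t(z)=\Phi^{-1}(1-z)$ and $J(z)=\varphi(t(z))$, with $J(0)=J(1)=0$. Define
$$\delta=\frac kn,\qquad \eta=\Big(1+\frac nk\Big)\frac{\lambda_{d+1}}{\lambda_1},\qquad \kappa_0(\delta)=1-\delta-\frac{J(\delta)^2}{\delta}.$$
Up to a factor $1-\epsilon$, our algorithm attains the ratio
$$\rho_d^\star=\frac1{\max\{\eta,\ 1+\kappa\eta\}},\qquad \kappa=\min\Big\{1-\delta,\ \kappa_0(\delta)+6\eta\frac{J(\delta)^2}{\delta}\Big\}.\tag{2}$$
This is never smaller than (1). It is strictly larger, for every $k$, whenever $0<\lambda_{d+1}<\lambda_1$. We highlight two consequences.

**The optimal coefficient.** For small $\eta$ we have $\rho_d^\star\ge1-\kappa_0\eta-4\eta^2$, and we show that the ratio $1-\kappa_0\eta+3\eta^2$ is hard to attain. The table lists the first-order loss per unit of $\lambda_{d+1}/\lambda_1$.

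| $\delta=k/n$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 | 1 |
|---|---|---|---|---|---|---|
| Asteris et al.: $2/\delta$ | 20 | 8 | 4 | 2.67 | 2.22 | 2 |
| Deterministic: $1/\delta-\delta$ | 9.9 | 3.75 | 1.5 | 0.583 | 0.211 | 0 |
| Randomized: $(1+1/\delta)\kappa_0$ | 6.51 | 1.73 | 0.545 | 0.269 | 0.139 | 0 |

**An approximation scheme without spectral decay.** The bound (1) approaches $1$ only if $\lambda_{d+1}/\lambda_1\to0$. For nonnegative PCA, that is $k=n$, the bound (2) equals $\min\{1,\lambda_1/(2\lambda_{d+1})\}$. At $\lambda_{d+1}=\lambda_1/2$ the guarantee therefore rises from $1/2$ to $1-\epsilon$. No larger spectral ratio permits this unless P = NP.

### 1.1. Related Work

The closest work is that of Asteris et al. (2014), which extends the low-rank method of Papailiopoulos et al. (2013) to nonnegative vectors. Later low-rank algorithms treat several sparse components (Del Pia, 2023; Bhaskara et al., 2025; Del Pia & Zhou, 2026). Cifuentes & Li (2026) bound the gap of a semidefinite relaxation of sparse PCA on perturbations of low-rank matrices. We know of no earlier determination of the best coefficient of $\lambda_{d+1}/\lambda_1$.

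A second line of work makes no spectral assumption. Chan et al. (2016) give the ratio $n^{-1/3}$ for sparse PCA; see also Li & Xie (2020). Such bounds transfer to our problem at the cost of a factor $2$, by keeping the better of the positive and negative parts of the solution. They do not approach $1$. They can be stronger than (1) and (2) when $k\ll n$ and the spectrum is flat, and we do not improve their exponent.

Vavasis (1992) approximates quadratic programs with few negative eigenvalues by enumerating the nonconvex directions and solving convex programs in the others. Jargalsaikhan (2013) tests strict copositivity by convex programming when there is one negative eigenvalue. Our algorithm for $k=n$ applies this principle.

We also use several established tools:

- the perspective relaxation of sparsity (Frangioni & Gentile, 2006; Dong et al., 2015);
- a truncated power step (Sigg & Buhmann, 2008; Yuan & Zhang, 2013);
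- Gaussian rounding for PSD objectives (Nesterov, 1998);
- marginal-preserving threshold rounding of weakly correlated solutions (Raghavendra & Tan, 2012).

Our lower bounds adapt reductions of Guruswami et al. (2016), Briët et al. (2017) and Bandeira et al. (2020a; 2020b).

**Differences from the spannogram.** No analysis of rank-$d$ truncation can give (2). Let
$$\mathbf E=\tfrac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad \mathbf A=(1+\nu)\mathbf E\ \oplus\ \big(\mathbf E+\tfrac12(\mathbf I-\mathbf E)\big),$$
with $k=n=4$, $d=2$ and small $\nu>0$. Here $\rho_d^\star=1$. Truncation selects the first block and obtains $(1+\nu)/2$, whereas $\mathsf{OPT}=3/4$. The trailing eigenvectors must take part in the optimization.

## 2. Algorithm Overview

Write $\tau=\lambda_{d+1}$. Unmarked vector norms are Euclidean. Let $\operatorname{top}(\mathbf v)\in\mathbb S_k^n$ be obtained by keeping the at most $k$ largest positive entries of $\mathbf v$ and normalizing. If $\mathbf v\le\mathbf 0$, let it be any feasible vector.

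**Step 1.** *Cap the spectrum at $\tau$.* Write $\mathbf A=\mathbf B+\mathbf V\mathbf V^T$, where
$$\mathbf B=\sum_{i=1}^n\min\{\lambda_i,\tau\}\,\mathbf u_i\mathbf u_i^T,\qquad \mathbf V=\big[\sqrt{\lambda_i-\tau}\,\mathbf u_i\big]_{i\le d}.$$
Thus $\mathbf 0\preceq\mathbf B\preceq\tau\mathbf I$ and $\mathbf B\preceq\mathbf A$.

**Step 2.** *Enumerate guesses $\theta\approx\mathsf{OPT}$ and $\mathbf c\approx\mathbf V^T\mathbf x_\star$.* Each guess defines a convex relaxation $\mathcal K(\theta,\mathbf c)$, described in Section 3.

**Step 3.** *Round the relaxation.* Section 3 gives a deterministic rounding. Sections 4 and 5 give a randomized one.

**Step 4.** *Return the best candidate, evaluated on $\mathbf A$.*

> **Algorithm 1** Capped-Spectrum Nonnegative Sparse PCA
>
> **input** $\mathbf A$, $k,d\in[n]$, accuracy $\epsilon\in(0,1/2]$.
> 1. Compute $\mathbf B$ and $\mathbf V$. Set $\mathcal X\leftarrow\{\operatorname{top}(\mathbf u_1),\operatorname{top}(-\mathbf u_1)\}$.
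> 2. For every $\theta=(1-\epsilon)^j\lambda_1\ge\lambda_1/(4n)$, $j=0,1,\dots$, and every $\mathbf c$ in a $\sqrt{\epsilon\theta}$-net of the ball of radius $2\sqrt\theta$ in $\mathbb R^d$, execute lines 3 and 4 if $\mathcal K(\theta,\mathbf c)\ne\emptyset$.
> 3. Take any $(\mathbf m,\mathbf X)\in\mathcal K(\theta,\mathbf c)$ and add $\operatorname{top}(\mathbf A\mathbf m)$ to $\mathcal X$.
> 4. If $k<n$ and $\epsilon\le\tau/\theta\le1/6$, run the search of Section 5. If it returns a point, round that point $\lceil q^{-1}\ln n\rceil$ times as in Section 4. Add $\operatorname{top}(\mathbf A\mathbf y)$ to $\mathcal X$ for each resulting $\mathbf y$.
>
> **output** $\widehat{\mathbf x}=\arg\max_{\mathbf x\in\mathcal X}\mathbf x^T\mathbf A\mathbf x$.

Line 4 uses constants $q$ and $\zeta$ that depend only on $\delta$ and $\epsilon$; see (8). When line 4 is enabled and $n<1/\zeta$, the instance has bounded size and we solve it exactly, for example by the algorithm of Asteris et al. with $d=n$.

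We follow the usual convention of working in real arithmetic and counting eigendecompositions and bounded semidefinite programs as polynomial-time operations.

### 2.1. Approximation Guarantees

**Theorem 1.** *Let $\mathbf A\ne\mathbf 0$ be an $n\times n$ PSD matrix, $k,d\in[n]$ and $\epsilon\in(0,1/2]$. Algorithm 1, run with accuracy $\epsilon/4$, outputs $\widehat{\mathbf x}\in\mathbb S_k^n$ such that, with probability at least $1-1/n$,*
$$\widehat{\mathbf x}^T\mathbf A\widehat{\mathbf x}\ \ge\ \frac{1-\epsilon}{\max\{\eta,\ 1+\kappa\eta\}}\cdot\mathsf{OPT},$$
*where $\kappa$ is given by (2). The running time is $f(\delta,\epsilon)\,\epsilon^{-O(d)}\operatorname{poly}(n)$, where $f$ is nonincreasing in $\delta$.*

*Without line 4, the algorithm is deterministic, runs in time $\epsilon^{-O(d)}\operatorname{poly}(n)$ for every $k$, and satisfies the same bound with $\kappa=1-\delta$.*

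The degree of the polynomial is an absolute constant. The proof is in Appendix A.

## 3. Proposed Scheme

We replace $\mathbf x$ by a mean $\mathbf m$ and a second-moment matrix $\mathbf X$. Let $\mathcal K(\theta,\mathbf c)$ consist of the pairs $(\mathbf m,\mathbf X)$ that satisfy
$$\mathbf m\ge\mathbf 0,\qquad \mathbf X\succeq\mathbf m\mathbf m^T,\qquad\operatorname{tr}\mathbf X=1,\qquad\sum_i\frac{m_i^2}{X_{ii}}\le k,$$
$$\langle\mathbf B,\mathbf X\rangle+2\mathbf c^T\mathbf V^T\mathbf m-\|\mathbf c\|^2\ge\theta,$$
where $0/0=0$. This set is compact, convex and semidefinite representable. For a point in it, write
$$\boldsymbol\Sigma=\mathbf X-\mathbf m\mathbf m^T,\qquad z_i=m_i^2/X_{ii}\in[0,1].$$
The number $z_i$ plays the role of the probability that feature $i$ is selected.

Since $2\mathbf c^T\mathbf V^T\mathbf m-\|\mathbf c\|^2\le\|\mathbf V^T\mathbf m\|^2$, every point of $\mathcal K(\theta,\mathbf c)$ satisfies
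$$\mathbf m^T\mathbf A\mathbf m+\langle\mathbf B,\boldsymbol\Sigma\rangle\ge\theta.\tag{3}$$
Moreover $\langle\mathbf B,\boldsymbol\Sigma\rangle\le\tau(1-\|\mathbf m\|^2)$, so
$$\mathbf m^T\mathbf A\mathbf m\ge\theta-\tau+\tau\|\mathbf m\|^2.\tag{4}$$

### 3.1. No sparsity constraint: A simple case

Let $k=n$ and $\theta>\tau$. By (4), $\mathbf m\neq\mathbf 0$. As $\|\mathbf m\|\le1$, (4) also gives $\mathbf m^T\mathbf A\mathbf m\ge\theta\|\mathbf m\|^2$. The normalized mean is therefore feasible and has value at least $\theta$. Eigenvalues below the target value cause no loss.

### 3.2. General sparsity

For $k<n$ the mean may be dense. We truncate $\mathbf A\mathbf m$ and compare the result with a fractional selection of features. Selecting feature $i$ with weight $z_i$ only certifies the value $\theta-\tau$. We use instead the weights
$$\omega_i=\big(\theta-(1-\delta)\tau\big)\frac{z_i}{\theta-\tau+\tau z_i},\tag{5}$$
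which move part of the budget from likely features to unlikely ones. Lemma A.4 shows that they certify the value $\theta-(1-\delta)\tau$.

## 4. Gaussian Rounding

The deterministic step ignores the correlations in $\boldsymbol\Sigma$. Using them recovers a further $\tau J(\delta)^2/\delta$, to first order. Throughout this section, $\delta<1$ and $\mu=\tau/\theta\in[\epsilon,1/6]$.

**The loss function.** Put
$$\sigma(z)=\sqrt{z(1-z)},\qquad\beta=\frac{J(\delta)}{\sigma(\delta)},\qquad H(z)=\frac{(\sigma(z)-\beta J(z))^2}{1-\beta^2}.$$
Note that $\kappa_0=(1-\delta)(1-\beta^2)$ and $H(\delta)=\delta\kappa_0$. The function $H$ controls the loss on a feature with marginal $z$. The next proposition, proved in Appendix B, is the reason that equal marginals are the worst case.

**Proposition 4.1.** *We have $J\le\sqrt{2/\pi}\,\sigma$ on $[0,1]$, and hence $1/(1-\beta^2)\le3$. The function $H$ is concave on $[0,1]$. Its tangent line $\ell$ at $\delta$ satisfies*
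$$\ell_0:=\ell(0)=\int_0^\delta2z\,t(z)^2\,dz\in(0,\delta].$$

**The rounding.** Define $\gamma\in(0,1)$ by
$$\gamma\delta\Big(1-\frac{\mu}{1-\beta^2}\Big)=(1-\gamma)\mu\ell_0.\tag{6}$$
Proposition 4.1 gives $\gamma(1-3\mu)\le(1-\gamma)\mu$, and (6) gives $\gamma\ge(1-\gamma)\mu\ell_0$. Therefore
$$\epsilon\ell_0/2\le\gamma\le3\mu/2\le1/4.\tag{7}$$

Draw independent vectors $\mathbf w\sim N(\mathbf 0,\boldsymbol\Sigma)$ and $\mathbf g'\sim N(\mathbf 0,\mathbf I)$. With $v_i=(\mathbf B\boldsymbol\Sigma\mathbf B)_{ii}^{1/2}$ and $\alpha=\epsilon\tau/\sqrt n$, form the standard Gaussians
$$g_i=\frac{(\mathbf B\mathbf w)_i+\alpha g_i'}{\sqrt{v_i^2+\alpha^2}}.$$
For each $i$ make an independent choice. With probability $1-\gamma$, set $\xi_i=\mathbb 1[g_i>t(z_i)]$. Otherwise let $\xi_i$ be a fresh Bernoulli$(\delta)$ variable. Finally set
$$p_i=\mathbb E\xi_i=(1-\gamma)z_i+\gamma\delta,\qquad y_i=m_i\xi_i/p_i.$$
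Then $\mathbf y\ge\mathbf 0$, $\mathbb E\mathbf y=\mathbf m$ and $\sum_ip_i\le k$.

## 5. Finding a Weakly Correlated Solution

The support size of $\mathbf y$ concentrates if $\|\boldsymbol\Sigma\|_F$ is small. We seek a point with $\|\boldsymbol\Sigma\|_F\le\zeta$, where
$$q=\epsilon^2\delta^2\ell_0/64,\qquad\zeta=q\epsilon^4\delta^2/2.\tag{8}$$
Raghavendra & Tan (2012) decorrelate Boolean variables by conditioning in a hierarchy. Our variables are continuous, and we use a search tree with an energy argument in the style of Frieze & Kannan (1999).

**The search.** The nodes are vectors $\mathbf a$ with $\|\mathbf a\|\le2$, and the root is $\mathbf 0$. At a node, minimize $\|\mathbf M\|_F$ over $\mathcal K(\theta,\mathbf c)$, where
$$\mathbf M=\mathbf X-\mathbf m\mathbf a^T-\mathbf a\mathbf m^T+\mathbf a\mathbf a^T=\boldsymbol\Sigma+(\mathbf m-\mathbf a)(\mathbf m-\mathbf a)^T.$$
This is a convex program. If the minimum is at most $\zeta$, return the minimizer. Otherwise take an orthonormal eigenbasis of $\mathbf M$. For each basis vector $\mathbf b$ with eigenvalue at least $\zeta^2/2$, create the children $\mathbf a\pm(\zeta/5)\mathbf b$, discarding those of norm above $2$. Explore the tree to depth $\lceil25/\zeta^2\rceil$.

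Since $\operatorname{tr}\mathbf M\le(1+\|\mathbf a\|)^2\le9$, a node has at most $36/\zeta^2$ children. The size of the tree is thus bounded in terms of $\zeta$ alone. Lemma A.5 shows that the search succeeds for a correct guess.

## 6. Optimality of the Guarantees

Some of our lower bounds assume the following special case of Conjecture 10 of Bandeira et al. (2020b). Low-degree evidence for it is given by Bandeira et al. (2020a).

**Conjecture 1.** *Fix $p,b,\gamma\in(0,1)$. Let $\boldsymbol\xi\in\{0,1\}^N$ have independent Bernoulli$(p)$ entries, and let $\mathbf s=(\boldsymbol\xi-p\mathbf 1)/\sqrt{p(1-p)N}$ be hidden. Given $\lfloor(1-\gamma)N\rfloor$ samples, no randomized polynomial-time test distinguishes $N(\mathbf 0,\mathbf I)$ from $N(\mathbf 0,\mathbf I-b\mathbf s\mathbf s^T)$ with error probability $o(1)$.*

The event $b\|\mathbf s\|^2\ge1$ has probability $o(1)$, and on it the samples are set to zero.

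**Theorem 2.** *Let $d=1$, and let $r$, $\delta$ and $\eta_0$ below be fixed rationals.*

*(a) For $r\in(1/2,1]$, instances with $k=n$ and $\lambda_2\le r\lambda_1$ admit no polynomial-time approximation scheme unless P = NP.*

*(b) Let $\delta\in(0,1)$ and $\eta_0\in(0,1/2]$. On instances with $k/n\to\delta$ and $\eta\le\eta_0$, attaining the ratio*
$$1-\kappa_0(\delta)\eta_0+3\eta_0^2$$
*is NP-hard if $0.28\le\delta\le0.72$. Under Conjecture 1, it is impossible in polynomial time for every $\delta$.*

*(c) Assume Conjecture 1 and consider instances with $\eta\le\eta_0$. For $k=n$ and $\eta_0\in(1,2]$, no constant ratio above $1/\eta_0$ is attainable in polynomial time. For $k/n\to\delta$ and any $\eta_0>0$, the best attainable ratio is at most $1/(1+\eta_0)+o(1)$ as $\delta\to0$.*

Part (b) matches Theorem 1 up to $O(\eta^2)$. Part (c) matches the entire curve (2) at both ends of the sparsity range. The proof is in Appendix C.

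## 7. Conclusions

Keeping the trailing spectrum inside a convex relaxation improves the guarantee of rank-$d$ truncation at every sparsity level. Under the assumptions of Theorem 2, the best polynomial-time ratio at density $\delta$ is $1-\kappa_0(\delta)\eta+O(\eta^2)$.

The higher-order terms for $0<\delta<1$ remain open, as does NP-hardness of the optimal coefficient at all densities. The factor $f(\delta,\epsilon)$ is very large, so the randomized step is mainly of theoretical interest.

## A. Approximation Guarantees

In this appendix, $\epsilon$ is the accuracy passed to Algorithm 1. Call a guess $(\theta,\mathbf c)$ *good* if $\theta\ge(1-\epsilon)^2\mathsf{OPT}$ and $(\mathbf x_\star,\mathbf x_\star\mathbf x_\star^T)\in\mathcal K(\theta,\mathbf c)$.

**Lemma A.1.** *Algorithm 1 examines a good guess.*

*Proof.* We have $\lambda_1/n\le\max_iA_{ii}\le\mathsf{OPT}\le\lambda_1$. Hence some examined $\theta$ lies between $(1-\epsilon)^2\mathsf{OPT}$ and $(1-\epsilon)\mathsf{OPT}$. Since $\|\mathbf V^T\mathbf x_\star\|^2\le\mathsf{OPT}\le4\theta$, the net contains a point $\mathbf c$ with $\|\mathbf c-\mathbf V^T\mathbf x_\star\|^2\le\epsilon\theta$.

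At $(\mathbf x_\star,\mathbf x_\star\mathbf x_\star^T)$, the left side of the last constraint of $\mathcal K(\theta,\mathbf c)$ equals $\mathsf{OPT}-\|\mathbf c-\mathbf V^T\mathbf x_\star\|^2\ge\theta$. The other constraints hold because $\mathbf x_\star\in\mathbb S_k^n$. □

The next lemma sharpens Lemma A.4 of Asteris et al. (2014).

**Lemma A.2.** *One of the vectors $\operatorname{top}(\pm\mathbf u_1)$ has value at least $\lambda_1k/(n+k)$.*

*Proof.* Let $\mathbf u_1$ have $n_+$ positive and $n_-$ negative entries. Let $W$ be the largest sum of squares of at most $k$ entries of one sign. The better vector has value at least $\lambda_1W$, and
$$1=\|\mathbf u_1\|^2\le W\big(\max\{1,n_+/k\}+\max\{1,n_-/k\}\big)\le W(1+n/k).\qquad\square$$

**Lemma A.3.** *Let $\mathbf y\ge\mathbf 0$ satisfy $\mathbf y^T\mathbf A\mathbf y>0$. Let $\boldsymbol\omega\in[0,1]^n$ be positive on $\mathcal I=\operatorname{supp}(\mathbf y)$, with $\sum_i\omega_i\le k$. Then $\mathbf x=\operatorname{top}(\mathbf A\mathbf y)$ satisfies*
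$$\mathbf x^T\mathbf A\mathbf x\ge\frac{\mathbf y^T\mathbf A\mathbf y}{\sum_{i\in\mathcal I}y_i^2/\omega_i}.$$

*Proof.* Put $\mathbf b=\mathbf A\mathbf y/\sqrt{\mathbf y^T\mathbf A\mathbf y}$. By Cauchy–Schwarz, $\mathbf x^T\mathbf A\mathbf x\ge(\mathbf b^T\mathbf x)^2$. The right side is the sum of the $k$ largest numbers $(b_i)_+^2$, so it is at least $\sum_i\omega_i(b_i)_+^2$. On the other hand,
$$\mathbf y^T\mathbf A\mathbf y=(\mathbf b^T\mathbf y)^2\le\Big(\sum_i(b_i)_+y_i\Big)^2\le\sum_i\omega_i(b_i)_+^2\cdot\sum_{i\in\mathcal I}\frac{y_i^2}{\omega_i}.\qquad\square$$

**Lemma A.4.** *If $\theta>\tau$ and $(\mathbf m,\mathbf X)\in\mathcal K(\theta,\mathbf c)$, then $\operatorname{top}(\mathbf A\mathbf m)$ has value at least $\theta-(1-\delta)\tau$.*

*Proof.* The map $z_i\mapsto\omega_i$ in (5) is increasing and concave. It fixes $\delta$ and is at most $1$ at $z_i=1$. Thus $\boldsymbol\omega\in[0,1]^n$, and Jensen's inequality gives $\sum_i\omega_i\le k$.

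On $\mathcal I=\operatorname{supp}(\mathbf m)$ we have $m_i^2/z_i=X_{ii}$. By (4),
$$\big(\theta-(1-\delta)\tau\big)\sum_{i\in\mathcal I}\frac{m_i^2}{\omega_i}=(\theta-\tau)\sum_{i\in\mathcal I}X_{ii}+\tau\|\mathbf m\|^2\le\mathbf m^T\mathbf A\mathbf m.$$
Also $\mathbf m^T\mathbf A\mathbf m>0$ by (4). Apply Lemma A.3. □

**Lemma A.5.** *For a good guess, the search of Section 5 returns a point with $\|\boldsymbol\Sigma\|_F\le\zeta$.*

*Proof.* Any returned point has this property, because $\mathbf 0\preceq\boldsymbol\Sigma\preceq\mathbf M$.

Consider a node at which $\mathbf e=\mathbf x_\star-\mathbf a$ has norm at most $1$ and the minimizer has $\|\mathbf M\|_F>\zeta$. The matrices over which we minimize form a convex set that contains $\mathbf e\mathbf e^T$. First-order optimality gives
$$\mathbf e^T\mathbf M\mathbf e\ge\|\mathbf M\|_F^2>\zeta^2.$$
Eigenvalues below $\zeta^2/2$ contribute at most $\zeta^2/2$ to the left side. As $\operatorname{tr}\mathbf M\le9$, one of the other eigenvectors satisfies $(\mathbf b^T\mathbf e)^2\ge\zeta^2/18\ge(\zeta/5)^2$.

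One of its two children therefore decreases $\|\mathbf e\|^2$ by at least $\zeta^2/25$. That child is within distance $1$ of $\mathbf x_\star$, so it is not discarded. At the root $\|\mathbf e\|=1$, so this step can occur at most $25/\zeta^2$ times. □

In the next two lemmas, $\mathbf y$ is the random vector of Section 4, and
$$\theta'=\theta-\tau\big(\kappa_0+6\mu J(\delta)^2/\delta\big)\ge\theta-\tau>0.$$

**Lemma A.6.** $\ \mathbb E\,\mathbf y^T\mathbf A\mathbf y\ge\theta'\,\mathbb E\|\mathbf y\|^2-2\epsilon\tau$.

*Proof.* Put $\mathbf e=\mathbf y-\mathbf m$ and $Q=\langle\mathbf B,\boldsymbol\Sigma\rangle=\mathbb E\,\mathbf w^T\mathbf B\mathbf w$. Define
$$s_i=\sqrt{\Sigma_{ii}}=\sqrt{X_{ii}(1-z_i)},\qquad r_i=\mathbb E\,y_ig_i=(1-\gamma)m_iJ(z_i)/p_i.$$
From $J\le\sigma$ and $p_i\ge(1-\gamma)z_i$ we get $0\le r_i\le s_i$. In particular, $\sum_ir_i\le\sqrt n$.

*Reduction to single coordinates.* The variable $y_i$ depends on the Gaussians only through $g_i$. Gaussian regression gives
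$$\mathbb E\,e_i(\mathbf B\mathbf w)_i=r_i\frac{v_i^2}{\sqrt{v_i^2+\alpha^2}}\ge r_i(v_i-\alpha).$$
Summing, $\mathbb E\,\mathbf e^T\mathbf B\mathbf w\ge\mathbf v^T\mathbf r-\epsilon\tau$. Since $\mathbf A\succeq\mathbf B$ and $(\mathbf e-\beta\mathbf w)^T\mathbf B(\mathbf e-\beta\mathbf w)\ge0$,
$$\mathbb E\,\mathbf e^T\mathbf A\mathbf e\ge2\beta\,\mathbf v^T\mathbf r-\beta^2Q-2\epsilon\tau.$$
We also have
$$Q=\sum_i\mathbb E\,w_i(\mathbf B\mathbf w)_i\le\mathbf v^T\mathbf s,\qquad \|\mathbf v\|^2=\langle\mathbf B^2,\boldsymbol\Sigma\rangle\le\tau Q.$$
Therefore
$$\begin{aligned}Q-\mathbb E\,\mathbf e^T\mathbf A\mathbf e-2\epsilon\tau&\le2Q-2\beta\,\mathbf v^T\mathbf r-(1-\beta^2)Q\\&\le2\mathbf v^T(\mathbf s-\beta\mathbf r)-\frac{1-\beta^2}{\tau}\|\mathbf v\|^2\ \le\ \frac{\tau\|\mathbf s-\beta\mathbf r\|^2}{1-\beta^2}.\end{aligned}$$
Combining this with $\mathbb E\mathbf e=\mathbf 0$, inequality (3) and $\operatorname{tr}\mathbf X=1$ yields
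$$\mathbb E\,\mathbf y^T\mathbf A\mathbf y+2\epsilon\tau\ge\sum_i\Big(\theta X_{ii}-\frac{\tau(s_i-\beta r_i)^2}{1-\beta^2}\Big).\tag{9}$$

*A single coordinate.* We show that the $i$th summand is at least $\theta'\,\mathbb Ey_i^2=\theta'X_{ii}z_i/p_i$. Assume $X_{ii}>0$, since otherwise both sides vanish. Write $z=z_i$, $p=p_i$ and $\varrho=(1-\gamma)z/p\in[0,1]$. For $z>0$,
$$\frac{s_i-\beta r_i}{\sqrt{X_{ii}}}=\varrho\,\frac{\sigma(z)-\beta J(z)}{\sqrt z}+(1-\varrho)\sqrt{1-z}.$$
Convexity of the square gives
$$\frac{p\,(s_i-\beta r_i)^2}{X_{ii}(1-\beta^2)}\le(1-\gamma)H(z)+\frac{\gamma\delta(1-z)}{1-\beta^2}.$$
This also holds at $z=0$, where $r_i=0$. By Proposition 4.1, $H\le\ell$. So $p/X_{ii}$ times the summand in (9) is at least
$$\theta\big((1-\gamma)z+\gamma\delta\big)-\tau(1-\gamma)\ell(z)-\frac{\tau\gamma\delta(1-z)}{1-\beta^2}.$$
This expression is affine in $z$, and it vanishes at $z=0$ by (6). It therefore equals $\theta''z$ for some $\theta''$. Evaluating at $z=\delta$, where $\ell(\delta)=\delta\kappa_0$, we find
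$$\theta''=\theta-\tau\kappa_0-\tau\gamma(1-\delta)\beta^2\Big(1+\frac1{1-\beta^2}\Big).$$
Here $(1-\delta)\beta^2=J(\delta)^2/\delta$, the last factor is at most $4$, and $\gamma\le3\mu/2$. Hence $\theta''\ge\theta'$. □

**Lemma A.7.** *Suppose that the guess is good, $\|\boldsymbol\Sigma\|_F\le\zeta$ and $n\ge1/\zeta$. With probability at least $q$, the vector $\operatorname{top}(\mathbf A\mathbf y)$ has value at least $\theta'/(1+\epsilon)^2$.*

*Proof.* Let $Z=(1+\epsilon)\mathbf y^T\mathbf A\mathbf y-\theta'\|\mathbf y\|^2$. By (4), $\mathbb E\,\mathbf y^T\mathbf A\mathbf y\ge\mathbf m^T\mathbf A\mathbf m\ge5\theta/6$. Lemma A.6 then gives
$$\mathbb EZ\ge5\epsilon\theta/6-2\epsilon\tau\ge\epsilon\theta/2.$$
From $p_i^2\ge4\gamma(1-\gamma)\delta z_i$ we get $\|\mathbf y\|^2\le1/(3\gamma\delta)$. Lemma A.2 gives $\lambda_1\le2\,\mathsf{OPT}/\delta\le8\theta/\delta$. Thus $Z\le16\theta/(3\gamma\delta^2)$ always, and by (7),
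$$\Pr[Z>0]\ge3\epsilon\gamma\delta^2/32\ge2q.$$

We next bound the support. Functions of two jointly Gaussian standard variables have correlation at most the absolute correlation of those variables, as the Hermite expansion shows. Hence, for $i\ne j$,
$$\operatorname{Cov}(\xi_i,\xi_j)\le|\mathbb Eg_ig_j|\le|(\mathbf B\boldsymbol\Sigma\mathbf B)_{ij}|/\alpha^2.$$
It follows that
$$\operatorname{Var}\sum_i\xi_i\le n+n\|\mathbf B\boldsymbol\Sigma\mathbf B\|_F/\alpha^2\le n+n^2\zeta/\epsilon^2.$$
Chebyshev's inequality and (8) give
$$\Pr\big[\|\mathbf y\|_0>(1+\epsilon)k\big]\le\frac{1/n+\zeta/\epsilon^2}{\epsilon^2\delta^2}\le q.$$
So with probability at least $q$, both $Z>0$ and $\|\mathbf y\|_0\le(1+\epsilon)k$ hold. On that event, apply Lemma A.3 with $\omega_i=1/(1+\epsilon)$ on the support of $\mathbf y$ and $\omega_i=0$ elsewhere. □

**Proof of Theorem 1.** Let $\mathsf{ALG}$ be the value of the output, and put $h=\lambda_1k/(n+k)$, so that $\tau=\eta h$. By Lemma A.2, $\mathsf{ALG}\ge h$, and hence $\tau\le\eta\,\mathsf{ALG}$. Fix a good guess, which exists by Lemma A.1.

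If $\theta\le\tau$, then $\mathsf{ALG}\ge\theta/\eta$. If $\theta>\tau$, Lemma A.4 gives
$$\theta\le\mathsf{ALG}+(1-\delta)\tau\le\big(1+(1-\delta)\eta\big)\mathsf{ALG}.$$
Neither case uses line 4, so this proves the deterministic guarantee.

It remains to treat $\kappa<1-\delta$, which forces $\delta<1$ and $\eta<1/6$. If $\theta\le h$, then $\mathsf{ALG}\ge\theta$. If $\tau<\epsilon\theta$, Lemma A.4 gives $\mathsf{ALG}\ge(1-\epsilon)\theta$. Otherwise $\epsilon\le\mu\le\eta<1/6$, and line 4 is executed. By Lemmas A.5 and A.7, with probability at least $1-1/n$ some repetition gives
$$(1+\epsilon)^2\mathsf{ALG}\ge\theta'\ge\theta-\kappa\tau\ge\theta-\kappa\eta\,\mathsf{ALG}.$$
In every case $\mathsf{ALG}\ge(1-\epsilon)^4\rho_d^\star\,\mathsf{OPT}$. Running with accuracy $\epsilon/4$ gives the stated bound.

A grid provides a net with $\epsilon^{-O(d)}$ points, and there are $O(\epsilon^{-1}\log(2n))$ values of $\theta$. Line 3 solves one semidefinite program. In line 4, the size of the tree and the number $1/q$ are bounded in terms of $\delta$ and $\epsilon$. These bounds are nonincreasing in $\delta$, because $\ell_0$ increases with $\delta$. ■

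### A.1. Approximation Guarantees: Special Cases

**Corollary 1.** *We have $\rho_d^\star\ge\rho_d$, with strict inequality if $0<\lambda_{d+1}<\lambda_1$. This holds even with $\kappa=1-\delta$.*

*Proof.* Put $r=\lambda_{d+1}/\lambda_1$. Then $\eta\le2r/\delta$ and $1+\kappa\eta\le1+(1/\delta-\delta)r$. Both quantities are at most $\min\{2/\delta,\,1+2r/\delta\}=1/\rho_d$, and both are strictly smaller when $0<r<1$. □

**Corollary 2.** *For fixed $d$, nonnegative PCA has a deterministic fully polynomial approximation scheme on matrices with $\lambda_{d+1}\le\lambda_1/2$.*

*Proof.* In Theorem 1 we have $\delta=1$, $\kappa=0$ and $\eta\le1$. □

## B. Concavity of the Loss Function

We prove Proposition 4.1. Put $\beta_0=\sqrt{2/\pi}$ and $t=t(z)$. Differentiation in $z$ gives $J'=t$ and $J''=-1/J$.

Both $\sigma$ and $J$ are symmetric about $1/2$, so for the first two claims we may assume $t\ge0$. We use the following functions of $t$:
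$$P=1-2z=2\Phi(t)-1,\qquad S=2\sigma=\sqrt{1-P^2},\qquad R=\frac PS,\qquad b=\frac J\sigma=\frac{\beta_0e^{-t^2/2}}{S}.$$

**Two estimates.** The number $P^2$ is the Gaussian measure of the square $[-t,t]^2$. Comparison with its inscribed and circumscribed discs gives $e^{-t^2}\le S^2\le e^{-t^2/2}$. Therefore
$$\beta_0e^{-t^2/4}\le b\le\beta_0,\qquad\frac{dR}{dt}=\frac b{S^2}\ge\beta_0e^{t^2/4}.\tag{10}$$
In particular $J\le\beta_0\sigma$, which is the first claim.

The second estimate is
$$bR\le2t/3.\tag{11}$$
For $t>0$ it is equivalent to $D(t):=S^2-3\varphi(t)P/t\ge0$. We compute
$$D'(t)=\frac{\varphi(t)}{t^2}\big[(3-t^2)P-6t\varphi(t)\big].$$
The bracket vanishes at $0$. Its derivative is $-2t(P-2t\varphi(t))$, which is nonpositive because $P=2\int_0^t\varphi$. So $D$ is nonincreasing. It tends to $0$ at infinity, and (11) follows.

**Concavity.** Differentiating twice in $z$,
$$(\sigma^2)''=-2,\qquad(J^2)''=2t^2-2,$$
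$$(\sigma J)''=-\frac J{4\sigma^3}+\frac{(1-2z)t}{\sigma}-\frac\sigma J=2tR-bR^2-b-\frac1b.$$
Hence $H''\le0$ if and only if $1/\beta+\beta(1-t^2)+(\sigma J)''\ge0$. The left side is nonincreasing in $\beta\in(0,1]$, so it suffices to treat $\beta=\beta_0$. We must show that
$$2tR-bR^2\ \ge\ \beta_0t^2+\Big(b+\frac1b\Big)-\Big(\beta_0+\frac1{\beta_0}\Big).\tag{12}$$

By (11), (10) and $R(0)=0$, the left side of (12) is at least
$$\frac43\,tR\ \ge\ \frac{4\beta_0}3\sum_{j\ge0}\frac{t^{2j+2}}{4^j\,j!\,(2j+1)}.$$
The function $b+1/b$ decreases on $(0,1]$. Substituting the lower bound for $b$ from (10), the right side of (12) is at most
$$\beta_0t^2+\sum_{j\ge0}\Big(\frac1{\beta_0}-(-1)^j\beta_0\Big)\frac{t^{2j+2}}{4^j\,j!\,(4j+4)}.$$
Compare coefficients. For $j=0$ the required inequality is $\beta_0^2\ge3/7$. For $j\ge1$ it suffices that $8\beta_0/3\ge1/\beta_0+\beta_0$, that is, $\beta_0^2\ge3/5$. Both hold because $\beta_0^2=2/\pi>0.63$.

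**The tangent.** Let $\psi=\sigma^2-J^2$, so that $\psi''=-2t^2$. We have
$$H=\psi+\frac{(J-\beta\sigma)^2}{1-\beta^2}.$$
The last term and its derivative vanish at $\delta$. So $\ell$ is also the tangent of $\psi$ at $\delta$, and
$$\ell_0=\psi(\delta)-\delta\psi'(\delta)=\delta^2-J(\delta)^2+2\delta J(\delta)t(\delta).$$
As a function of $\delta$, this tends to $0$ at $0$ and has derivative $2\delta t(\delta)^2$. That gives the integral formula.

For $\delta\le1/2$, the integral is at most $2\delta\int_0^{1/2}t(z)^2dz=\delta$. For $\delta\ge1/2$ we have $t(\delta)\le0$, so $\ell_0\le\delta^2$. ■

## C. Hardness of Approximation

### C.1. The threshold for nonnegative PCA

**Proof of Theorem 2(a).** Independent set is APX-hard on cubic graphs (Alimonti & Kann, 2000). Thus, for some $\nu>0$, given a cubic graph on $N$ vertices and a number $a$, it is NP-hard to distinguish independence number at most $a$ from independence number at least $(1+\nu)a$. The independence number is always at least $N/4$, so we may assume $a\ge N/4$.

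Let $\mathbf G$ be the adjacency matrix and put $\mathbf M=\mathbf I+\mathbf G-\mathbf 1\mathbf 1^T/a$. Its spectral norm is at most $8$. In the first case, the theorem of Motzkin & Straus (1965) gives $\mathbf x^T(\mathbf I+\mathbf G)\mathbf x\ge(\mathbf 1^T\mathbf x)^2/a$ for all $\mathbf x\ge\mathbf 0$, so $\mathbf x^T\mathbf M\mathbf x\ge0$. In the second case, the normalized indicator of a largest independent set has $\mathbf x^T\mathbf M\mathbf x\le-\nu$.

Put $b=(r-1/2)/16$ and, with $\mathbf E$ as in Section 1.1,
$$\mathbf A=\big((r-8b)\mathbf I-b\mathbf M\big)\oplus\mathbf E.$$
The first block has spectrum in $[1/2,r]$, so $\lambda_1=1$ and $\lambda_2\le r$. The nonnegative optimum of $\mathbf E$ is $1/2$, and that of a direct sum is the larger of the two optima. Hence $\mathsf{OPT}\le r-8b$ in the first case and $\mathsf{OPT}\ge r-8b+b\nu$ in the second. ■

### C.2. A gap problem for the trailing spectrum

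Let $\mathbf T$ be an $N\times N$ matrix with $\mathbf 0\preceq\mathbf T\preceq\mathbf I$ and $\mathbf T\mathbf 1=\mathbf 0$. With $k=\lfloor\delta N\rfloor$, put
$$\Psi(\mathbf T)=\max_{|\mathcal I|=k}\mathbf 1_{\mathcal I}^T\mathbf T\mathbf 1_{\mathcal I}/k.$$
The problem $\mathrm{Gap}(\delta,\nu)$ is to distinguish $\Psi\ge1-\delta-\nu$ from $\Psi\le J(\delta)^2/\delta+\nu$.

**Lemma C.8.** *$\mathrm{Gap}(\delta,\nu)$ is NP-hard for rational $\delta\in[0.28,0.72]$ and every sufficiently small $\nu>0$.*

*Proof.* We use the subspace and the decoding of Briët et al. (2017), with a biased test function.

A Smooth Label Cover instance is a regular graph on a vertex set $\mathcal V$, with a map $\pi_{ev}:[L]\to[L']$ for each endpoint $v$ of each edge $e$. A labeling $\mathcal V\to[L]$ satisfies an edge if the two projected labels agree. Theorem 2.1 of Briët et al., taken from Guruswami et al. (2016), states the following. For all $\zeta_1,\zeta_2>0$ there are constants $L,L'$ and $D=D(\zeta_1)$ such that it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a $\zeta_1$ fraction of the edges. Moreover, the instances have three properties:

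- two distinct labels of $v$ collide on at most a $\zeta_2$ fraction of the edges at $v$;
- every map $\pi_{ev}$ is at most $D$-to-one;
- every set containing an $x$ fraction of the vertices induces at least an $x^2/2$ fraction of the edges.

*Construction.* Write $\delta=b'/b$ with integers $b',b$. For $\omega\in[b]$ put $\chi(\omega)=(\mathbb 1[\omega\le b']-\delta)/\sigma(\delta)$. Our coordinates are the $N$ points of $\mathcal V\times[b]^L$, with the uniform measure.

Consider the families of vectors $\mathbf a_v\in\mathbb R^L$ that satisfy
$$\sum_{i\in\pi_{ev}^{-1}(j)}a_v(i)=\sum_{i\in\pi_{ew}^{-1}(j)}a_w(i)\qquad\text{for all edges }e=vw\text{ and all }j.\tag{13}$$
Let $\mathbf T$ be the orthogonal projector onto the space of the corresponding functions $F(v,\boldsymbol\omega)=\sum_ia_v(i)\chi(\omega_i)$. It is rational and computable in polynomial time. We have $\mathbf T\mathbf 1=\mathbf 0$ and $\mathbb EF^2=\mathbb E_v\|\mathbf a_v\|^2$.

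*Completeness.* Given a satisfying labeling $l$, take $\mathcal I=\{(v,\boldsymbol\omega):\omega_{l(v)}\le b'\}$. Then $\mathbf 1_{\mathcal I}-\delta\mathbf 1$ lies in the range of $\mathbf T$, so $\Psi\ge1-\delta$.

*Decoding.* Fix a small $\mu>0$, and set $\zeta_1=\mu^{10}/64$ and $\zeta_2=\mu^{10}/(1024D^4)$. Suppose that the instance is of the second kind and that (13) holds. We claim that
$$\mathcal V_0=\{v:\ \|\mathbf a_v\|_\infty>\mu,\ \|\mathbf a_v\|\le1/\mu\}$$
has measure less than $\mu$.

Suppose not. For $v\in\mathcal V_0$ let
$$\Lambda_v=\{i:|a_v(i)|\ge\mu/2\},\qquad \Lambda_v'=\{i:|a_v(i)|\ge\mu/(4D)\}.$$
Their sizes are at most $4/\mu^4$ and $16D^2/\mu^4$. At least a $\mu^2/2$ fraction of the edges lie inside $\mathcal V_0$. Edges with a collision inside $\Lambda'_v$ at an endpoint $v\in\mathcal V_0$ form a fraction at most $\zeta_2(16D^2/\mu^4)^2=\mu^2/4$. Discard them.

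On a remaining edge $e=vw$ inside $\mathcal V_0$, take $i$ with $|a_v(i)|>\mu$ and put $j=\pi_{ev}(i)$. Each side of (13) has at most one term indexed by the respective set $\Lambda'$, and its other terms total at most $\mu/4$ in absolute value. The left side thus has magnitude at least $3\mu/4$. So some label in $\Lambda_w$ projects to $j$.

Independent uniform labels from the sets $\Lambda_v$ therefore satisfy an expected fraction at least $(\mu^2/4)(\mu^8/16)=\zeta_1$ of all edges. This contradiction proves the claim.

*Soundness.* Let $\mathbb EF^2=1$ and $|\mathcal I|=k$. Let $z_v$ be the density of $\mathcal I$ in $\{v\}\times[b]^L$, so that $\mathbb E_vz_v=\delta$.

The mean central limit theorem (Goldstein, 2010) bounds the Wasserstein-1 distance between a standard Gaussian and a variance-one sum of independent centered variables by the sum of their third absolute moments. So $F(v,\cdot)$ is within distance $C\|\mathbf a_v\|_\infty$ of $N(0,\|\mathbf a_v\|^2)$, where $C=\mathbb E|\chi|^3$.

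For every real $x$ we have $F\mathbf 1_{\mathcal I}\le(F-x)_++x\mathbf 1_{\mathcal I}$. A standard Gaussian $g$ satisfies $\mathbb E(g-t(z))_+=J(z)-z\,t(z)$. Taking $x=\|\mathbf a_v\|t(z_v)$ gives
$$\mathbb E_{\boldsymbol\omega}[F\mathbf 1_{\mathcal I}]\le\|\mathbf a_v\|J(z_v)+C\|\mathbf a_v\|_\infty.$$
This is also true for $z_v\in\{0,1\}$, where the left side is zero.

Use this bound when $\|\mathbf a_v\|_\infty\le\mu$, and use the trivial bound $\|\mathbf a_v\|$ otherwise. Vertices with $\|\mathbf a_v\|>1/\mu$ then contribute at most $\mu$, and $\mathcal V_0$ contributes at most $\sqrt\mu$. By Cauchy–Schwarz,
$$\mathbb E[F\mathbf 1_{\mathcal I}]\le\big(\mathbb E_vJ(z_v)^2\big)^{1/2}+(C+1)\mu+\sqrt\mu.$$

We next show that the tangent of $J^2$ at $\delta$ dominates $J^2$ on $[0,1]$. This implies $\mathbb E_vJ(z_v)^2\le J(\delta)^2$. The function $J^2$ is concave where $|t|\le1$, an interval containing $[0.16,0.84]$, and convex on the two remaining intervals. It therefore suffices that the tangent be nonnegative at $0$ and at $1$.

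By symmetry assume $\delta\le1/2$, so that the slope is nonnegative. The value at $0$ is $J(\delta)(J(\delta)-2\delta t(\delta))$, whose derivative in $\delta$ is $-\delta(J^2)''(\delta)\ge0$. It is positive at $\delta=0.28$, because $t(0.28)<0.583$ and $J(0.28)>0.336$.

Finally, $\mathbf 1_{\mathcal I}^T\mathbf T\mathbf 1_{\mathcal I}/N$ is the maximum of $(\mathbb E[F\mathbf 1_{\mathcal I}])^2$ over these $F$. Taking $\mu$ small gives $\Psi\le J(\delta)^2/\delta+\nu$. □

For the remaining densities we use the kernel construction of Bandeira et al. (2020a; 2020b). For a set $\mathcal Y$ in the unit ball of $\mathbb R^N$, let $w(\mathcal Y)=\mathbb E\sup_{\mathbf x\in\mathcal Y}\mathbf g^T\mathbf x$ be its Gaussian width.

**Lemma C.9.** *In the setting of Conjecture 1, let $\mathbf P$ project onto the orthogonal complement of the samples. For all $p$ and $\nu>0$ there are $b,\gamma$ such that the following hold with probability $1-o(1)$.*

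- *In the spiked case, $\|\mathbf P\mathbf s-\mathbf s\|\le\nu$.*
- *In the unspiked case, for any set $\mathcal Y$ fixed in advance, $\sup_{\mathbf x\in\mathcal Y}\|\mathbf P\mathbf x\|\le w(\mathcal Y)/\sqrt N+\nu$.*

*Consequently, Conjecture 1 implies that $\mathrm{Gap}(\delta,\nu)$ has no polynomial-time algorithm for any $\delta\in(0,1)$ and any small $\nu>0$.*

*Proof.* We use two standard facts about an $N\times D$ standard Gaussian matrix $\mathbf G$ with $D\le N$ (Vershynin, 2018). With probability $1-o(1)$, its least singular value is at least $\sqrt N-\sqrt D-o(\sqrt N)$. With the same probability, by Chevet's inequality and Gaussian concentration,
$$\sup_{\mathbf x\in\mathcal Y}\|\mathbf G^T\mathbf x\|\le w(\mathcal Y)+\sqrt D+o(\sqrt N).$$

In the unspiked case, the range of $\mathbf P$ is distributed as the column span of $\mathbf G$ with $D=\lceil\gamma N\rceil$. Since $\|\mathbf P\mathbf x\|\le\|\mathbf G^T\mathbf x\|/\sigma_{\min}(\mathbf G)$ and $w(\mathcal Y)\le\sqrt N$, the second claim holds for small $\gamma$.

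In the spiked case, let the rows of $\mathbf Y$ be the samples. Then $\|\mathbf Y\mathbf s\|^2\le(1-b+o(1))N$, and the restriction of $\mathbf Y$ to $\mathbf s^\perp$ is standard Gaussian. Hence
$$\|\mathbf s-\mathbf P\mathbf s\|^2\le\frac{\|\mathbf Y\mathbf s\|^2}{\lambda_{\min}(\mathbf Y\mathbf Y^T)}\le\frac{1-b+o(1)}{(1-\sqrt{1-\gamma})^2}.$$
The first claim follows by taking $b$ close to $1$.

For the consequence, take $p=\delta$, $\boldsymbol\Pi=\mathbf I-\mathbf 1\mathbf 1^T/N$ and $\mathbf T=\boldsymbol\Pi\mathbf P\boldsymbol\Pi$. In the spiked case, changing $o(N)$ elements of $\operatorname{supp}(\boldsymbol\xi)$ gives a $k$-set $\mathcal I$ with $\|\boldsymbol\Pi\mathbf 1_{\mathcal I}/\sqrt k-\sqrt{1-\delta}\,\mathbf s\|=o(1)$. So $\Psi\ge1-\delta-O(\nu)$.

In the unspiked case, let $\mathcal Y=\{\boldsymbol\Pi\mathbf 1_{\mathcal I}/\sqrt k:|\mathcal I|=k\}$. Projection does not increase width, so
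$$\sqrt k\,w(\mathcal Y)\le N\,\mathbb E(g-t(\delta))_++k\,t(\delta)=NJ(\delta)+O(1).$$
Hence $\Psi\le J(\delta)^2/\delta+O(\nu)$. Rescale $\nu$. □

### C.3. From the gap problem to nonnegative sparse PCA

**Proof of Theorem 2(b).** Given an instance $\mathbf T$ of $\mathrm{Gap}(\delta,\nu)$, put $n=N+1$ and
$$\mathbf u=(1,\dots,1,-\lfloor\sqrt k\rfloor)^T,\qquad r=\frac{\eta_0k}{n+k},\qquad\mathbf A=\frac{\mathbf u\mathbf u^T}{\|\mathbf u\|^2}+r\,(\mathbf T\oplus0).\tag{14}$$
Since $\mathbf T\mathbf 1=\mathbf 0$, we have $\lambda_1=1$ and $\lambda_2\le r$, so $\eta\le\eta_0$. Let $h=k/\|\mathbf u\|^2$. Then $r\le\eta_0h$ and $r/h\to\eta_0$. Normalized indicators of $k$-sets show that
$$\mathsf{OPT}\ge h+r\Psi.$$

For an upper bound, take $\mathbf x=(\mathbf x',x_n)\in\mathbb S_k^n$. If $\mathbf u^T\mathbf x<0$, its value is at most $hx_n^2+r\|\mathbf x'\|^2\le h$.

Otherwise choose a $k$-set $\mathcal I\supseteq\operatorname{supp}(\mathbf x')$ and write $\mathbf x'=a\mathbf 1_{\mathcal I}/\sqrt k+\mathbf e$ with $\mathbf e\perp\mathbf 1_{\mathcal I}$. Then $0\le\mathbf u^T\mathbf x\le a\sqrt k$ and $a^2+\|\mathbf e\|^2\le1$. As $\Psi\le1$,
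$$\begin{aligned}\mathbf x^T\mathbf A\mathbf x&\le ha^2+r\big(a\sqrt\Psi+\|\mathbf e\|\big)^2\\&\le h+r\Psi+2r\|\mathbf e\|-(h-r)\|\mathbf e\|^2\\&\le h+r\Psi+\frac{r^2}{h-r}\ \le\ h\,(1+\eta_0\Psi+2\eta_0^2).\end{aligned}$$

Divide the upper bound in the low case of the gap problem by the lower bound in the high case. As $N\to\infty$ and $\nu\to0$, the quotient tends to
$$\frac{1+\eta_0J(\delta)^2/\delta+2\eta_0^2}{1+\eta_0(1-\delta)}\le1-\kappa_0\eta_0(1-\eta_0)+2\eta_0^2<1-\kappa_0\eta_0+3\eta_0^2.$$
An algorithm with the stated ratio would therefore solve $\mathrm{Gap}(\delta,\nu)$ for some fixed $\nu>0$. Apply Lemma C.8 or Lemma C.9. ■

**Proof of Theorem 2(c).** For $k=n$ we add a leading eigenvector to the construction of Bandeira et al. (2020b). Take $\mathbf A=(\eta_0/2)\mathbf P\oplus\mathbf E$, with $\mathbf P$ from Lemma C.9. Then $\eta\le\eta_0$.

In the spiked case, the inner product of $\boldsymbol\xi/\|\boldsymbol\xi\|$ with $\mathbf s$ tends to $\sqrt{1-p}$. Hence $\mathsf{OPT}\ge(\eta_0/2)(\sqrt{1-p}-\nu)^2-o(1)$. The set of nonnegative unit vectors has width at most $\sqrt{N/2}$, so in the unspiked case $\mathsf{OPT}\le(1/\sqrt2+\nu)^2$. The quotient tends to $1/\eta_0$ as $p,\nu\to0$.

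For the second claim, use (14) with $\mathbf T=\boldsymbol\Pi\mathbf P\boldsymbol\Pi$ and $p=\delta$, where $\delta$ is small enough that $r\le1$. In the spiked case, $\mathsf{OPT}\ge h+r(1-\delta-O(\nu))$.

Every $\mathbf x\in\mathbb S_k^n$ has $(\mathbf u^T\mathbf x)^2\le k$. The $k$-sparse vectors in the unit ball, and hence their images under $\boldsymbol\Pi$, have width $O(\sqrt{k\log(e/\delta)})$. By Lemma C.9, in the unspiked case
$$\mathsf{OPT}\le h+r\cdot O\big(\delta\log(e/\delta)+\nu\big).$$
The quotient tends to $1/(1+\eta_0)$ as $N\to\infty$ and then $\delta,\nu\to0$. ■
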